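# Optimization-based additive decomposition of weakly coercive problems without a stable monolithic discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that stable discretizations of the summands of a weakly coercive linear problem in Hilbert spaces suffice to build a stable discretization of the problem itself. Each summand may have its own conforming trial and test spaces, and no discrete inf-sup condition is imposed on the sum. The method minimizes the mismatch between the subproblem solutions, without a penalty, over a control space selected by a sufficiently small, fixed singular value threshold. Its error is bounded by a geometrically weighted sum of best approximation errors. This gives convergence for asymptotically dense spaces, and full approximation order under primal and adjoint regularity. On a model class of two-term splittings, no method using the same discrete data improves the worst-case error by more than a constant factor. A polynomial variant attains the error bound, up to a constant factor and a tolerance, with a number of forward and adjoint subproblem solves that is logarithmic in the tolerance and independent of the mesh. We apply the results to the Oseen equations.

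**Keywords:** Optimization, additive decomposition, inf-sup condition, nonmatching discretizations, minimax error, Oseen equations.

## 1. Introduction

We study how to discretize a weakly coercive problem $Bu=f$, with $B=B_1+\dots+B_m$, when stable discretizations are available only for the summands. The construction has three steps. First, each summand defines a subproblem driven by a virtual control and discretized on its own spaces. Second, we discard the controls that have too little effect on the mismatch between the discrete states. Third, we minimize the mismatch over the remaining controls.

Our starting point is the work of Bochev and Ridzal [1, 2], which is related to the virtual control method of Lions and Pironneau [3]. For two weakly coercive summands, [1] proves that minimizing the mismatch without a control penalty is equivalent to solving the original equation. One aim of that paper is to obtain stable monolithic discretizations from those of the subproblems. Its discrete theorems, however, assume that both subproblems use one pair of spaces that is already stable for $B$.

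We improve this theory in four ways.

1. We remove the monolithic stability assumption and allow any number of independently discretized subproblems. For a fixed threshold $\tau$ below an explicit bound, our main result, Theorem 2, gives
$$\|u-y_i^h\|_U\le \frac{C}{\tau}\sum_{j\ge0}\tau^j\varepsilon_j .$$
Here $y_i^h$ are the discrete states, $\varepsilon_0$ is the best approximation error of $u$, and the other $\varepsilon_j$ are those of an alternating sequence of adjoint and primal solutions. On a common pair that is stable for all the forms, the method reproduces the solution of [1] for small $\tau$ (Theorem 3).
2. We show that a change of method is needed. In infinite dimensions, stability passes from two summands to their sum on all dense sequences of jointly stable pairs, provided one exists, exactly when the summands are multiples of the sum modulo compact operators (Proposition 1).
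3. We determine, within absolute constants, the smallest worst-case error of any method that sees the operators only through their discrete forms (Theorem 4). The result concerns two-term splittings with fixed stability constants and prescribed, geometrically growing bounds on the $\varepsilon_j$. Our method attains this error, and no finite number of the $\varepsilon_j$ can replace the series above.
4. We give a solver with an explicit, mesh-independent count of forward and adjoint subproblem solves (Theorem 5).

The closest later work known to us is that of Bertoluzza and Burman [4], who couple black-box solvers through Lagrange multipliers. They obtain stability from an inverse inequality and a mesh ratio condition, imposed on the multiplier space or on an auxiliary space used for stabilization. Other ways around a discrete inf-sup condition use mesh-dependent terms [5, 6], enlarged test spaces [7], or refinement during an iteration [8, 9]. We keep the given spaces and need no mesh structure or inverse inequality.

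Singular value truncation is classical for ill-posed problems [10]. Regularization has also been combined with projection methods [11] and applied to unstable approximation sequences [12], and the qualitative convergence in Corollary 1(a) is of that classical type. Our auxiliary solutions iterate the Aubin–Nitsche argument and resemble the source conditions of regularization theory. The contribution here is the quantitative estimate for independently discretized summands at a fixed threshold, together with the matching lower bound.

Section 2 fixes the notation, and Section 3 treats the continuous optimization problem. Section 4 contains the discretization, its error analysis and the lower bound. Section 5 describes the solver, and Section 6 specializes the results to the Oseen equations.

## 2. Abstract setting

Let $U$ and $V$ be real Hilbert spaces. We identify a continuous bilinear form on $U\times V$ with an operator $U\to V$ through $B(u,v)=(Bu,v)_V$, and a load functional with its Riesz representative $f\in V$. Weak coercivity then means that $B$ is an isomorphism. The monolithic problem is
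$$Bu=f. \tag{1}$$
Throughout, $m\ge2$ and
$$B=\sum_{i=1}^m B_i,\qquad \|B_i\|\le M,\qquad \|B^{-1}\|\le \frac1\gamma . \tag{2}$$
We put $\Lambda=M(1+mM/\gamma)$ and $B^{-*}=(B^*)^{-1}$.

Subspaces $U^h\subset U$ and $V^h\subset V$ of the same finite positive dimension form a *stable pair* for an operator $A$, with constant $\beta>0$, if
$$\sup_{0\ne v\in V^h}\frac{(Ax,v)_V}{\|v\|_V}\ge\beta\|x\|_U\qquad\forall x\in U^h. \tag{3}$$
A sequence of pairs is *asymptotically dense* if the distance from every element of $U$ to the trial spaces, and from every element of $V$ to the test spaces, tends to zero.

The products $U^m$ and $V^m$ carry their Hilbert norms. On either product we write $\mathbf 1x=(x,\dots,x)$, $\bar y=m^{-1}\sum_i y_i$ and $Qy=y-\mathbf 1\bar y$. Thus $Q$ is the orthogonal projection onto the tuples with zero sum. Set
$$U_0=QU^m,\qquad V_0=QV^m,\qquad D=\operatorname{diag}(B_1,\dots,B_m),\qquad \mathbf f=\mathbf 1f/m .$$

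## 3. Optimization-based splitting into several subproblems

Consider the problem
$$\min_{y\in U^m,\ \vartheta\in V_0}\ \tfrac12\|Qy\|^2\qquad\text{subject to}\qquad Dy=\mathbf f+\vartheta . \tag{4}$$
For $m=2$, a shift of the control and a rescaling of the objective give the problem analyzed in [1], with the mismatch measured in $U$.

### 3.1. Recovery of the states from their mismatch

**Lemma 1.** *For each $w\in U_0$ there is exactly one $z\in U^m$ with $Qz=w$ and $Dz\in V_0$. It is given by*
$$z=Lw:=w-\mathbf 1B^{-1}\sum_iB_iw_i, \tag{5}$$
*and $\|L\|\le\Lambda/M$. Likewise, for $w\in V_0$, the tuple $L'w:=w-\mathbf 1B^{-*}\sum_iB_i^*w_i$ satisfies $QL'w=w$ and $D^*L'w\in U_0$, and $\|L'\|\le\Lambda/M$.*

*Proof.* The condition $Qz=w$ means that $z=w+\mathbf 1x$ for some $x\in U$. The condition $Dz\in V_0$ then reads $Bx=-\sum_iB_iw_i$. This determines $x$ and gives $\|\mathbf 1x\|\le mM\gamma^{-1}\|w\|$. The adjoint case is identical. □

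### 3.2. Equivalence with the monolithic problem

**Theorem 1.** *Assume (2), let $u$ solve (1), and put $\theta=QD\mathbf 1u$. Then $(\mathbf 1u,\theta)$ is the only solution of (4). Every feasible pair satisfies*
$$\|y-\mathbf 1u\|\le(\Lambda/M)\|Qy\|,\qquad \|\vartheta-\theta\|\le\Lambda\|Qy\| .$$

*Proof.* The mean of $D\mathbf 1u$ is $f/m$, so $D\mathbf 1u=\mathbf f+\theta$. Hence $(\mathbf 1u,\theta)$ is feasible and has objective zero. For any feasible pair, $D(y-\mathbf 1u)=\vartheta-\theta\in V_0$. Lemma 1 gives $y-\mathbf 1u=LQy$, and both bounds follow. □

**Remark 1.** Theorem 1 does not require invertible summands, a possibility mentioned in [1]. Applied to the forms restricted to a pair that is stable for $B$, it also gives the discrete equivalence in [1, Theorem 3].

## 4. Approximation on independent spaces

### 4.1. Transfer of stability between the forms

We first determine when the stability assumption of [1] follows from stability of the subproblems. A related question for a single form is answered in [13]. The off-diagonal estimate in the proof goes back to Brown and Pearcy [14].

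**Proposition 1.** *Let $m=2$ and $\dim U=\infty$. Suppose that some asymptotically dense sequence of pairs is uniformly stable for both $B_1$ and $B_2$. Then every such sequence is eventually uniformly stable for $B$ if and only if $B_1-\lambda B$ is compact for some $\lambda\in\mathbb R$.*

*Proof.* Let $(U^n,V^n)$ be such a sequence, with constant $\beta$, and let $\pi_n$ project orthogonally onto $V^n$.

Suppose that $B_1-\lambda B$ is compact and that, along a subsequence, unit vectors $x_n\in U^n$ satisfy $\pi_nBx_n\to0$. By density, every weak cluster point lies in $\ker B$, so $x_n\rightharpoonup0$. Compactness gives $\pi_nB_1x_n\to0$, which contradicts stability for $B_1$.

Conversely, suppose that $T=B^{-1}B_1$ has distance $d>0$ from the closed set of scalar-plus-compact operators, and put $c=d/10$. We claim that every closed subspace $W\subset U$ of finite codimension contains orthonormal $x,y$ with $(Tx,y)\ge c$.

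Otherwise, $|(Tx,y)|\le c$ for all such $x,y$. Testing with $(x\pm y)/\sqrt2$ gives $|(Tx,x)-(Ty,y)|\le4c$. Any two unit vectors in $W$ are orthogonal to a third, so for some $\lambda$ we have $|(Tx,x)-\lambda|\le8c$ for all unit $x\in W$. The compression of $T-\lambda I$ to $W$ therefore has norm at most $9c<d$. It differs from $T-\lambda I$ by an operator of finite rank, which is a contradiction.

Fix $n$. Choose $W$ so that all $x,y\in W$ satisfy, with $v=B^{-*}y$, the finitely many conditions
$$x\perp U^n,\qquad v\perp V^n,\qquad B_ix\perp V^n,\qquad v\perp B_iU^n\qquad(i=1,2).$$
For $x,y$ as in the claim, we have $(Bx,v)=0$, $(B_1x,v)=-(B_2x,v)\ge c$ and $\|v\|\le1/\gamma$. Adjoin $x$ to $U^n$ and $v$ to $V^n$. On the enlarged pair, $B_1$ and $B_2$ are block diagonal and stable with constant $\min\{\beta,c\gamma\}$. But $Bx$ is orthogonal to the enlarged test space, so the pair is singular for $B$. □

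**Remark 2.** The proof of [1, Lemma 3] uses the opposite implication, from $B$ to its summands. This also fails in general: apply Proposition 1 to $B_1=B+(-B_2)$, with $B=I$ and $B_1=\operatorname{diag}(2,3,2,3,\dots)$ on $\ell^2$. By Remark 1, the equivalence theorem of [1] is unaffected.

### 4.2. The discrete optimization problem

From now on, the only stability assumption on the discrete spaces is
$$(U_i^h,V_i^h)\ \text{is stable for }B_i\text{ with constant }\beta,\qquad i=1,\dots,m. \tag{6}$$
Write $\mathbf U^h=\prod_iU_i^h$ and $\mathbf V^h=\prod_iV_i^h$. Define $S_h:V^m\to U^m$ by $S_hr\in\mathbf U^h$ and
$$(DS_hr,v)=(r,v)\qquad\forall v\in\mathbf V^h .$$
Applying $S_h$ amounts to $m$ independent subproblem solves, and $\|S_h\|\le1/\beta$. Applying $S_h^*$ amounts to the $m$ transposed solves.

The operators $S_hD$ and $S_h^*D^*$ are projections onto $\mathbf U^h$ and $\mathbf V^h$, of norm at most $M/\beta$. With $\kappa=1+M/\beta$, it follows that
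$$\|z-S_hDz\|\le\kappa\operatorname{dist}(z,\mathbf U^h),\qquad \|z'-S_h^*D^*z'\|\le\kappa\operatorname{dist}(z',\mathbf V^h) \tag{7}$$
for all $z\in U^m$ and $z'\in V^m$.

The control-to-mismatch map $K_h=QS_h:V_0\to U_0$ has finite rank, and its adjoint is $K_h^*=QS_h^*:U_0\to V_0$. Let $K_h=\sum_kt_k(\cdot,\phi_k)\psi_k$, with $t_k>0$, be its singular value decomposition. For $\tau>0$ define
$$\Theta_\tau^h=\operatorname{span}\{\phi_k:t_k\ge\tau\}\subset Q\mathbf V^h,\qquad K_\tau^+=\sum_{t_k\ge\tau}t_k^{-1}(\cdot,\psi_k)\phi_k .$$
The operators $E=I-K_\tau^+K_h$ and $F=I-K_hK_\tau^+$ are orthogonal projections on $V_0$ and $U_0$. They satisfy
$$\|FK_h\vartheta\|\le\tau\|E\vartheta\|,\qquad \|EK_h^*w\|\le\tau\|Fw\|. \tag{8}$$

Our discretization of (4) is
$$\min_{y\in\mathbf U^h,\ \vartheta\in\Theta_\tau^h}\ \tfrac12\|Qy\|^2\qquad\text{subject to}\qquad y=S_h(\mathbf f+\vartheta). \tag{9}$$

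**Lemma 2.** *Under (6), problem (9) has a unique solution $(y^h,\theta^h)$, and*
$$\theta^h=-K_\tau^+QS_h\mathbf f,\qquad \|y^h\|\le\frac1\beta\Big(1+\frac1{\beta\tau}\Big)\|\mathbf f\|. \tag{10}$$

*Proof.* The mismatch equals $K_h\vartheta+QS_h\mathbf f$, and $\|K_h\vartheta\|\ge\tau\|\vartheta\|$ on $\Theta_\tau^h$. Minimizing in the singular vectors gives the formula. The bound follows from $\|K_\tau^+\|\le1/\tau$. □

### 4.3. Error estimates

We must show that the discarded part $E\theta$ of the exact control is small. To this end, start from $z^0=\mathbf 1u$ and $w^0=\theta$, and define for $j\ge1$
$$\begin{aligned} z^j&=L'w^{j-1}, & w^j&=D^*z^j\in U_0 &&(j\text{ odd}),\\ z^j&=Lw^{j-1}, & w^j&=Dz^j\in V_0 &&(j\text{ even}).\end{aligned} \tag{11}$$
These functions do not depend on $h$ and are used only in the analysis. Lemma 1 gives
$$Qz^{j+1}=w^j,\qquad \|w^j\|\le M\|z^j\|,\qquad \|z^j\|\le\sqrt m\,\Lambda^j\|u\|. \tag{12}$$
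Let $\varepsilon_j=\operatorname{dist}(z^j,\mathbf U^h)$ for even $j$, and $\varepsilon_j=\operatorname{dist}(z^j,\mathbf V^h)$ for odd $j$. For $0<\tau<1/\Lambda$, the series
$$\mathcal E_\tau(u)=\sum_{j\ge0}\tau^j\varepsilon_j \tag{13}$$
converges by (12). We write $\mathcal E'_\tau(v)$ for the same quantity for the splitting $B^*=\sum_iB_i^*$ with solution $v$, where trial and test spaces are interchanged.

**Lemma 3.** *If (2) and (6) hold and $0<\tau<1/\Lambda$, then $\|E\theta\|\le\kappa\sum_{j\ge1}\tau^{j-1}\varepsilon_j$.*

*Proof.* By (11) and (12),
$$w^{j-1}=\begin{cases}K_h^*w^j+Q(z^j-S_h^*D^*z^j),& j\text{ odd},\\ K_hw^j+Q(z^j-S_hDz^j),& j\text{ even}.\end{cases}$$
Put $a_j=\|Ew^j\|$ for even $j$ and $a_j=\|Fw^j\|$ for odd $j$. Apply $E$ to the first identity and $F$ to the second. Then (7) and (8) give $a_{j-1}\le\tau a_j+\kappa\varepsilon_j$. Hence
$$\|E\theta\|\le\kappa\sum_{j=1}^n\tau^{j-1}\varepsilon_j+\tau^n\|w^n\| .$$
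The last term tends to zero by (12). □

We can now prove the main result.

**Theorem 2.** *Assume (2) and (6), and let $0<\tau<1/\Lambda$. The solution of (9) satisfies*
$$\|\mathbf 1u-y^h\|\le\kappa\Big(1+\frac1{\beta\tau}\Big)\mathcal E_\tau(u),\qquad \|\theta-\theta^h\|\le\frac\kappa\tau\,\mathcal E_\tau(u). \tag{14}$$
*Moreover, for every $g\in U$, the mean of the states satisfies*
$$|(u-\bar y^h,g)_U|\le\kappa\Big(M+\frac\kappa\tau\Big)\,\mathcal E_\tau(u)\,\mathcal E'_\tau(B^{-*}g). \tag{15}$$

*Proof.* Let $\rho=\mathbf 1u-S_hD\mathbf 1u$, so that $\|\rho\|\le\kappa\varepsilon_0$ by (7). Since $D\mathbf 1u=\mathbf f+\theta$ and $Q\mathbf 1u=0$,
$$QS_h\mathbf f=-K_h\theta-Q\rho. \tag{16}$$
Inserting this in (10), we obtain
$$\theta-\theta^h=E\theta-K_\tau^+Q\rho,\qquad \mathbf 1u-y^h=\rho+S_h(\theta-\theta^h). \tag{17}$$
Lemma 3 and the bound $\|K_\tau^+Q\rho\|\le\kappa\varepsilon_0/\tau$ now give (14).

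For (15), let $v=B^{-*}g$ and $\mathbf g=\mathbf 1g/m$. Mark the objects of the adjoint problem with a prime. Its solution operator is $S_h^*$, its mismatch map is $K_h^*$, and the roles of $E$ and $F$ are exchanged. In particular,
$$D^*\mathbf 1v=\mathbf g+\theta',\qquad \theta'^h=-(K_\tau^+)^*QS_h^*\mathbf g .$$
By (17),
$$\begin{aligned}(u-\bar y^h,g)&=(\mathbf 1u-y^h,\mathbf g)=(\rho,\mathbf g+\theta'^h)+(E\theta,QS_h^*\mathbf g)\\ &=(D\rho,\mathbf 1v)-(\rho,\theta'-\theta'^h)+(E\theta,EQS_h^*\mathbf g).\end{aligned}$$
Because $D\rho\perp\mathbf V^h$, the first term is at most $M\kappa\varepsilon_0\varepsilon_0'$ in modulus. By the adjoint form of (14), the second is at most $\kappa^2\tau^{-1}\varepsilon_0\mathcal E'_\tau(v)$. The adjoint forms of (16) and Lemma 3, together with (8), give
$$\|EQS_h^*\mathbf g\|\le\tau\|F\theta'\|+\kappa\varepsilon_0'\le\kappa\,\mathcal E'_\tau(v).$$
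The third term is therefore at most $\kappa^2\tau^{-1}(\mathcal E_\tau(u)-\varepsilon_0)\mathcal E'_\tau(v)$. Adding the three bounds proves (15). □

**Corollary 1.** *Assume (2), assume (6) with $\beta$ independent of $h$, and fix $0<\tau<1/\Lambda$.*

*(a) If each sequence $(U_i^h,V_i^h)$ is asymptotically dense, then $y_i^h\to u$ for every $i$ and every $f\in V$.*

*(b) Let $\mathcal U\subset U$ and $\mathcal V\subset V$ be continuously embedded Hilbert spaces. Suppose that $B_i:\mathcal U\to\mathcal V$ and $B_i^*:\mathcal V\to\mathcal U$ have norms at most $\tilde M$, and that $B^{-1}:\mathcal V\to\mathcal U$ and $B^{-*}:\mathcal U\to\mathcal V$ have norms at most $1/\tilde\gamma$. Suppose also that, for all $i$, $x\in\mathcal U$ and $v\in\mathcal V$,*
$$\operatorname{dist}(x,U_i^h)\le\delta_h\|x\|_{\mathcal U},\qquad \operatorname{dist}(v,V_i^h)\le\delta_h\|v\|_{\mathcal V}.$$
*Put $\tilde\Lambda=\tilde M(1+m\tilde M/\tilde\gamma)$. If $\tau\le1/(2\tilde\Lambda)$ and $u\in\mathcal U$, then*
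$$\mathcal E_\tau(u)\le2\sqrt m\,\delta_h\|u\|_{\mathcal U},$$
*so the errors in (14) are $O(\delta_h)$. The corresponding bound holds for $\mathcal E'_\tau(v)$ with $v\in\mathcal V$.*

*Proof.* In (a), each $\varepsilon_j$ tends to zero, and (12) allows dominated convergence in (13). In (b), the proof of (12) in the stronger norms gives $\varepsilon_j\le\sqrt m\,\delta_h\tilde\Lambda^j\|u\|_{\mathcal U}$. □

The next result shows that (9) extends the method of [1].

**Theorem 3.** *Assume (2) and (6). Suppose that all subproblems use one pair $(U^h,V^h)$, which is also stable for $B$ with constant $\gamma_h$. Put $\Lambda_h=M(1+mM/\gamma_h)$. If $0<\tau\le1/\Lambda_h$, then every $y_i^h$ equals the Petrov–Galerkin solution of (1) on this pair.*

*Proof.* The range of $K_h$ lies in $Q\mathbf U^h$. Let $w\in Q\mathbf U^h$. Lemma 1, applied to the restricted forms, gives $z\in\mathbf U^h$ and $\vartheta\in Q\mathbf V^h$ with $Qz=w$, $z=S_h\vartheta$ and $\|\vartheta\|\le\Lambda_h\|w\|$. Thus $K_h\vartheta=w$.

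Taking $w=\psi_k$ gives $1=t_k(\vartheta,\phi_k)\le t_k\Lambda_h$, so no positive singular value is discarded. Hence $K_h\Theta_\tau^h=Q\mathbf U^h$. This space contains $QS_h\mathbf f$, so the minimum in (9) is zero. The states therefore coincide, and summing their equations gives the Petrov–Galerkin equation for $B$. □

### 4.4. Sharpness of the error estimate

A *synthesis method* is any rule that produces an element of $U$ from the spaces, the load $f$, and the restrictions of the forms $B_i$ to $U_i^h\times V_i^h$. The rule may be nonlinear and arbitrarily expensive. Taking a state of (9) is one such rule.

Let $\eta=(\eta_j)_{j\ge0}$ be a positive sequence with
$$\eta_{j+1}\ge2000\,\eta_j\quad(j\ge0),\qquad\text{and put}\qquad R(\eta)=\sup_{\ell\ge1}(\eta_\ell/\eta_0)^{1/\ell}. \tag{18}$$
The growth condition accommodates the factor $\Lambda^j$ in (12). Any positive sequence can be enlarged to satisfy it: replace $\eta_j$ by $\max_{i\le j}2000^{j-i}\eta_i$, which changes $R$ to $\max\{R,2000\}$.

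Consider all discretized problems with $m=2$ that satisfy (2) and (6) with $M=8$, $\gamma=3/4$ and $\beta=1$, and for which $\varepsilon_j\le\eta_j$ for all $j$. Let $e(\eta)$ be the infimum, over synthesis methods, of the worst error in $U$ on this class.

The lower bound below uses two indistinguishable problems, as is customary in information-based complexity [15]. They are built from the tridiagonal matrix of Su, Schrieffer and Heeger [16].

**Theorem 4.** *For every sequence satisfying (18),*
$$\frac1{1500}\,\eta_0R(\eta)\le e(\eta)\le37\,\eta_0R(\eta).$$
*If $R(\eta)<\infty$, then (9) with $\tau=1/(2R(\eta))$ achieves the upper bound. The lower bound already holds for problems in which all four discrete spaces coincide and $B_1$ and $-B_2$ are symmetric and coercive.*

*Proof.* For the upper bound we may assume $R=R(\eta)<\infty$. Here $\Lambda<179$, $\kappa=9$ and $R\ge2000$. For $\tau=1/(2R)$ we have $\mathcal E_\tau(u)\le2\eta_0$. By (14), the error is at most $18(1+2R)\eta_0\le37R\eta_0$.

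For the lower bound, fix $\ell\ge1$ and put $t=500(\eta_0/\eta_\ell)^{1/\ell}\le1/4$.

*The operators.* Let $U=V=\mathbb R^{2\ell+2}$, and let all discrete spaces equal $X=\operatorname{span}\{e_1,\dots,e_{2\ell+1}\}$. Let $A$ be symmetric and tridiagonal, with zero diagonal and off-diagonal entries $2,1,2,\dots,1,2$. It is twice a permutation matrix plus a matrix of norm one, so its singular values lie in $[1,3]$. Set
$$B=A+tI,\qquad B_1=B+4I,\qquad B_2=-4I,\qquad G=B^{-1}.$$
Then $\|B\|\le13/4$, $\|G\|\le4/3$ and $B_1\ge I$. Thus (2) and (6) hold with the required constants.

*The load.* Define the unit vector
$$\xi=\zeta\sum_{i=0}^\ell(-2)^ie_{2i+1}\in X,\qquad \zeta=\Big(\sum_{i=0}^\ell4^i\Big)^{-1/2}\ge3^{-\ell}.$$
The vector $A\xi$ is a multiple of $e_{2\ell+2}$. Hence $(Bx,\xi)=t(x,\xi)$ for $x\in X$. For $0\le k\le\ell$ we have $B^ke_1\in X$, and so $(B^ke_1,\xi)=t^k\zeta$. Put
$$a=\frac{\eta_0}{2t^\ell\zeta},\qquad f=aB^\ell e_1-\frac{\eta_0}2\,\xi .$$
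Then $f$ is the orthogonal projection of $aB^\ell e_1$ onto $\xi^\perp$. In particular, $\|f\|\le a(13/4)^\ell$.

*The approximation errors.* We have $z^0=(Gf,Gf)$. Here $L=L'$, and (5) gives $LQy=-(4Gd,(I+4G)d)$ with $d=y_1-y_2$. By induction, for $j\ge1$,
$$z^j=-\big(4Gd_j,\,(I+4G)d_j\big),\qquad d_j=(-8)^{j-1}(I+4G)^{j-1}(I+8G)f .$$
Thus $z^j=Z_j(G)f$ for every $j\ge0$, where $Z_j$ is a pair of polynomials of degree at most $j+1$. From $\|G\|\le4/3$ we obtain $\|Z_j(G)\|\le2\cdot51^j$.

If $j<\ell$, then $Z_j(G)B^\ell e_1\in X\times X$, and so $\varepsilon_j\le51^j\eta_0\le\eta_j$. If $j\ge\ell$, then
$$\varepsilon_j\le2\cdot51^j\|f\|\le51^{j-\ell}\eta_0\Big(\frac{51\cdot3\cdot13}{4t}\Big)^\ell\le51^{j-\ell}\eta_\ell\le\eta_j .$$
The problem therefore belongs to the class.

*The second problem.* Let $H=I-2\xi\xi^T$ and replace $B_i$ by $HB_iH$. The reflection $H$ preserves $X$ and fixes $f$. It commutes with the compression of $B_i$ to $X$, because $\xi$ is an eigenvector of that symmetric compression. The two problems thus have the same discrete forms, the same load and the same $\varepsilon_j$. Their solutions are $u=Gf$ and $Hu$.

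A synthesis method returns the same vector for both problems. For one of them its error is at least
$$\tfrac12\|u-Hu\|=|(u,\xi)|=\Big|\frac{\eta_0}{2t}-\frac{\eta_0}2(G\xi,\xi)\Big|\ge\frac{\eta_0}{3t}=\frac{\eta_0}{1500}\Big(\frac{\eta_\ell}{\eta_0}\Big)^{1/\ell}.$$
Taking the supremum over $\ell$ completes the proof. □

**Remark 3.** Fix $\ell\ge1$ and $0<\delta\le1$. Take $\eta_j=2000^j\delta$ for $j<\ell$ and $\eta_j=2000^j$ for $j\ge\ell$. Theorem 4 shows that $e(\eta)$ has exact order $\delta^{1-1/\ell}$. Consequently, no synthesis method admits an error bound $C(\varepsilon_0+\dots+\varepsilon_{\ell-1})$ with $C$ depending only on $\ell,M,\beta,\gamma$. The case $\ell=1$ excludes an estimate of Céa type.

## 5. Solution by forward and adjoint subproblem solves

The singular value decomposition can be avoided by replacing the cutoff with a polynomial. We compose a Fejér kernel with a majority polynomial, an amplification device used in [17]. Related polynomial approximations of pseudoinverses appear in [18].

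Let $0<\tau<1/\Lambda$ and $n=\lceil2/(\beta\tau)\rceil$. Since $\beta\le M<\Lambda$, we have $n\le3/(\beta\tau)$. For $0\le t\le1/\beta$, write $\beta t=\sin\varphi$ and define
$$c(t^2)=\Big(\frac{\sin n\varphi}{n\sin\varphi}\Big)^2=\frac1{n^2}\sum_{j,l=0}^{n-1}\cos2(j-l)\varphi .$$
This is a polynomial of degree $n-1$ in $t^2$, with values in $[0,1]$ and $c(0)=1$. For an integer $k\ge1$, set
$$p_k=\sum_{i=k+1}^{2k+1}\binom{2k+1}{i}c^i(1-c)^{2k+1-i},\qquad q_k(s)=\frac{1-p_k(s)}s .$$
Since $p_k(0)=1$, the function $q_k$ is a polynomial. Define
$$\theta^{h,k}=-q_k(K_h^*K_h)K_h^*QS_h\mathbf f,\qquad y^{h,k}=S_h(\mathbf f+\theta^{h,k}). \tag{19}$$

**Theorem 5.** *Assume (2) and (6), and let $0<\tau<1/\Lambda$. In exact arithmetic, (19) requires at most $(2k+1)n$ forward solves and as many adjoint solves for each subproblem, and*
$$\|\mathbf 1u-y^{h,k}\|\le\kappa\Big(1+\frac{\sqrt6}{\beta\tau}\Big)\mathcal E_\tau(u)+\frac{M\sqrt m}{\beta}\Big(\frac34\Big)^k\|u\| .$$

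*Proof.* The count follows from $\deg q_k=(2k+1)(n-1)-1$.

The inequality $|\sin j\varphi|\le|j\sin\varphi|$ gives
$$1-c(t^2)=\frac2{n^2}\sum_{j,l}\sin^2\big((j-l)\varphi\big)\le\frac{n^2-1}3\sin^2\varphi\le\frac{3t^2}{\tau^2}.$$
For $t\ge\tau$, we also have $c(t^2)\le(n\beta t)^{-2}\le1/4$.

The value $p_k$ is the probability of a majority of successes in $2k+1$ independent trials with success probability $c$. Markov's inequality for the number of failures gives $1-p_k\le2(1-c)$. If $c\le1/4$, then $p_k\le4^kc^{k+1}(1-c)^k\le(3/4)^k$. Hence, on $[0,1/\beta]$,
$$0\le1-p_k(t^2)\le\min\{1,6t^2/\tau^2\}\le\sqrt6\,t/\tau,\qquad p_k(t^2)\le(3/4)^k\ \text{ for }t\ge\tau. \tag{20}$$

By (16),
$$\theta-\theta^{h,k}=p_k(K_h^*K_h)\theta-q_k(K_h^*K_h)K_h^*Q\rho .$$
Since $\|K_h\|\le1/\beta$, (20) bounds the first term by $\|E\theta\|+(3/4)^k\|\theta\|$ and the second by $\sqrt6\,\kappa\varepsilon_0/\tau$. The result follows from Lemma 3, (12), and the identity $\mathbf 1u-y^{h,k}=\rho+S_h(\theta-\theta^{h,k})$. □

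Thus $O((\beta\tau)^{-1}\log(1/\mathrm{tol}))$ solves per subproblem reduce the factor $(3/4)^k$ below a tolerance $\mathrm{tol}\le1/2$. The subproblems communicate only through the Gram matrices between their spaces. If $K_h$ has singular values in $(0,\tau)$, then (19) need not tend to the solution of (9) as $k\to\infty$. Theorem 5 compares it directly with $u$.

**Remark 4.** Forward operations alone do not suffice for a general Krylov solver. Let $Be_j=e_{j+1}$ on $\ell^2(\mathbb Z)$, with $B_1=B+2I$, $B_2=-2I$ and $f=e_0$. All the operators $B_i^{\pm1}$ preserve the closed span of $\{e_j:j\ge0\}$, whereas $u=e_{-1}$.

## 6. Application to the Oseen equations

### 6.1. Variational formulation and decomposition

Let $\Omega$ be a bounded Lipschitz domain in two or three dimensions. Let $\nu>0$, and let $\mathbf b\in\mathbf L^\infty(\Omega)$ be divergence free. Take $U=V=\mathbf H_0^1(\Omega)\times L_0^2(\Omega)$, with inner product $(\nabla\mathbf u,\nabla\mathbf v)+(p,q)$. The Oseen form
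$$B(\mathbf u,p;\mathbf v,q)=\nu(\nabla\mathbf u,\nabla\mathbf v)+(\mathbf b\cdot\nabla\mathbf u,\mathbf v)-(p,\nabla\cdot\mathbf v)+(q,\nabla\cdot\mathbf u)$$
is weakly coercive [19]. For $\sigma>0$, it is the sum of
$$\begin{aligned}B_1&=(\nu+\sigma)(\nabla\mathbf u,\nabla\mathbf v)+(\mathbf b\cdot\nabla\mathbf u,\mathbf v)+\sigma(p,q),\\ B_2&=\sigma(\nabla\mathbf u,\nabla\mathbf v)-(p,\nabla\cdot\mathbf v)+(q,\nabla\cdot\mathbf u)+\sigma(p,q),\\ B_3&=-2\sigma\big[(\nabla\mathbf u,\nabla\mathbf v)+(p,q)\big].\end{aligned}$$
This splitting places the advection and the pressure coupling in different subproblems. The forms $B_1$, $B_2$ and $-B_3$ are coercive with constant at least $\sigma$.

### 6.2. Discretization

By coercivity, (6) holds with $\beta=\sigma$ for any three nonzero finite-dimensional spaces $U_i^h=V_i^h\subset U$. They may come from unrelated meshes, and none needs a velocity–pressure compatibility condition. If they are asymptotically dense, Corollary 1(a) gives convergence for every load.

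For convergence rates, put $\mathcal U^s=U\cap(\mathbf H^{s+1}(\Omega)\times H^s(\Omega))$.

**Corollary 2.** *Suppose in addition that $\partial\Omega$ is smooth and that $\mathbf b$ is smooth on $\overline\Omega$. Let $r\ge1$ be an integer, and assume that $\operatorname{dist}(x,U_i^h)\le C_0h^s\|x\|_{\mathcal U^s}$ for $s\in\{1,r\}$, $x\in\mathcal U^s$ and $i=1,2,3$. There is $\tau_0>0$, independent of the discrete spaces, with the following property. If $0<\tau\le\tau_0$ and the solution $(\mathbf u,p)$ lies in $\mathcal U^r$, then the mean $(\bar{\mathbf u}^h,\bar p^h)$ of the states of (9) satisfies*
$$\|\mathbf u-\bar{\mathbf u}^h\|_0+h\big(\|\mathbf u-\bar{\mathbf u}^h\|_1+\|p-\bar p^h\|_0\big)\le Ch^{r+1}\big(\|\mathbf u\|_{r+1}+\|p\|_r\big),$$
*with $C$ independent of $h$.*

*Proof.* Let $s\ge1$ be an integer. By regularity of the Dirichlet Laplacian, the elements of $\mathcal U^s$ are exactly the Riesz representatives of the functionals
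$$(\mathbf v,q)\mapsto(\mathbf F,\mathbf v)+(G,q),\qquad \mathbf F\in\mathbf H^{s-1},\quad G\in H^s\cap L_0^2,$$
with equivalent norms. Integration by parts then shows that $B_i$ and $B_i^*$ are bounded on $\mathcal U^s$.

On a smooth domain, the Stokes problem with force $\mathbf F$, prescribed divergence $G$ and zero boundary velocity satisfies Cattabriga's estimate [20, Chapter IV]:
$$\|\mathbf u\|_{s+1}+\|p\|_s\le C(\|\mathbf F\|_{s-1}+\|G\|_s).$$
Move the advection term to the right-hand side and use induction on $s$, starting from weak coercivity. This shows that $B^{-1}$ is bounded on $\mathcal U^s$. The adjoint problem is, up to signs, an Oseen problem with field $-\mathbf b$, so the same holds for $B^{-*}$.

Choose $\tau_0$ so that Corollary 1(b) applies with $\mathcal U=\mathcal V=\mathcal U^s$ for both $s=1$ and $s=r$. Then (14) gives the order $h^r$ in $U$.

For $\mathbf F\in\mathbf L^2(\Omega)$, let $g$ represent the functional $(\mathbf v,q)\mapsto(\mathbf F,\mathbf v)$. Corollary 1(b) with $s=1$ gives $\mathcal E'_\tau(B^{-*}g)\le Ch\|\mathbf F\|_0$. The $L^2$ estimate for the velocity follows from (15). □

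## 7. Conclusions

For weakly coercive linear problems in Hilbert spaces, stable conforming discretizations of the summands determine a stable discretization of their sum. Restricting the controls by a small fixed threshold takes the place of the monolithic inf-sup assumption in [1]. The method converges on asymptotically dense spaces and has full order under primal and adjoint regularity. On the classes of Theorem 4, its worst-case error is optimal up to a constant factor among all methods that use the same discrete data.

The admissible threshold depends on continuous stability and regularity constants, and the solver needs adjoint solves. For the Oseen equations these constants depend on the viscosity, and we claim no uniformity as $\nu\to0$. We have not tested the method numerically.
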